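# A Short Proof of the Sampling Bound for Robust Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Lobel and Perakis on sampling based pricing. A convex program with $n_x$ variables is solved on $N\ge n_x$ independent scenarios, and the true distribution of the uncertainty is at most $k$ times the sampling distribution. The sampled problems are assumed to have unique solutions, possibly after ties are broken by a fixed convex rule. The theorem states that the solution has violation probability above $\epsilon$ with probability at most $\binom{N}{n_x}(1-\epsilon/k)^{N-n_x}$. The usual proof finds a small subsample that determines the solution, through Helly's theorem, and then sums over all such subsamples. Our proof needs neither step. One linear dependence argument shows that most scenarios can be deleted individually without moving the solution, and induction on $N$ does the rest. The same induction shows that $N\ge(2k/\epsilon)(n_x+\ln(1/\beta))$ scenarios give confidence $1-\beta$.

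*Key words:* dynamic pricing; scenario optimization; sample size; leave-one-out; likelihood ratio

## 1. Introduction

A firm that sells a fixed stock over a short season has to choose its pricing policy before it sees the demand. Protecting an adjustable policy against every possible demand is often intractable. A practical alternative is to protect it against finitely many sampled scenarios. The firm then needs to know how likely the policy is to fail on a scenario that it has not seen.

Lobel and Perakis answer this question in their Theorem 2, which allows the scenarios to come from a distribution other than the true one. The purpose of this paper is to prove that theorem with fewer steps and fewer tools than the existing proofs.

### 1.1. Literature Review

Calafiore and Campi (2005) showed that a convex program with $n_x$ variables has at most $n_x$ *support constraints*, that is, constraints whose deletion changes the solution. Calafiore and Campi (2006) proved the confidence bound for samples from the true distribution, and Lobel and Perakis adapted that proof to a bounded likelihood ratio. The shortest version we know is the one surveyed by De Loera et al. (2019), which combines Helly's theorem with a union bound over subsamples. The same union bound underlies sample compression in learning theory; see Floyd and Warmuth (1995).

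Stronger bounds have been obtained with more work. Campi and Garatti (2008) found the tight bound for convex programs, and Berger (2025) refined the compression argument. Madhusudanarao and Singh (2024) treat bounded likelihood ratios through rejection sampling.

Both ideas in our proof have precedents. The first is to split a linear dependence according to the signs of its coefficients, which is due to Radon (1921). Zhang et al. (2015), among others, apply Radon's theorem to leave-one-out solutions in order to count support constraints.

The second idea is to count harmless deletions in two ways, as in the sampling lemma of Gärtner and Welzl (2001). Campi and Garatti (2023) compare consecutive sample sizes within a longer duality argument. The closest work is Calafiore (2026), whose main results are sharp bounds for LP-type decision rules. His equation (8) extends the sampling lemma to functions of the violation probability. Applied to an indicator function, and combined with the bound on support constraints, it yields our recursion (3) for samples from the true distribution. We therefore claim no priority for either ingredient.

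### 1.2. Contributions

Our contribution is a complete proof of the theorem, with its exact constant, from these two elementary steps alone. It uses the fact that $n_x+1$ vectors in $\mathbb R^{n_x}$ are dependent, Fubini's theorem, and induction. It quotes no theorem of convex geometry, never selects a subsample that determines the solution, and requires no nondegeneracy or interior point condition.

The induction also gives the sample size corollary of Lobel and Perakis in a stronger form, without the factor $\ln(2k/\epsilon)$. Bounds of this order are known, but here no further probabilistic argument is needed to reach one.

Section 2 presents the model and the results, Section 3 compares the proof with earlier ones, and Section 4 concludes. Appendix A lists the notation. Appendix B contains the whole proof of the theorem, Appendix C proves the corollary, and Appendix D treats ties and infeasible samples.

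## 2. The Model

A one-dimensional example shows the mechanism. Suppose that the pricing policy is already fixed, and the firm reports the lowest revenue among $N$ scenarios as its guarantee. At least $N-1$ of the scenarios can be deleted individually without changing that guarantee. Each of them then acts as a test passed by a guarantee computed from the other scenarios. A poor guarantee is unlikely to pass such a test. With $n_x$ variables, the same reasoning will apply with $N-n_x$ in place of $N-1$.

In the general problem, the firm chooses policy parameters $s\in S$. The demand uncertainty is $\delta\in U$, the prices are $p_{j,t}(s,\delta)$, and $h(s,\delta)$ is the revenue, the negative regret or the competitive ratio. Let $z$ be the guaranteed value of $h$, and set

$$x=(s,z),\qquad X=S\times\mathbb R,\qquad c=(0,\dots,0,1),$$

$$f(x,\delta)=\max\Big\{z-h(s,\delta),\ \max_{j,t}\big(-p_{j,t}(s,\delta)\big)\Big\}.$$

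Given scenarios $\delta^{(1)},\dots,\delta^{(N)}$, the firm solves

$$\max_{x\in X}\ c'x\qquad\text{s.t.}\quad f(x,\delta^{(i)})\le 0,\quad i=1,\dots,N. \tag{1}$$

From now on $X\subseteq\mathbb R^{n_x}$, $c$ and $f$ may be arbitrary, with $n_x\ge1$, subject to two assumptions.

**Assumption 1.** *The set $X$ is convex, and $\{x\in X:f(x,\delta)\le0\}$ is convex for every $\delta\in U$.*

**Assumption 2.** *For every list of $N\ge n_x$ scenarios, problem (1) has a unique optimal solution $x^N$.*

These are the properties that Lobel and Perakis take from their conditions on demand and on pricing policies. As usual, $f$ is jointly measurable and $x^N$ is a measurable function of the scenarios. Appendix D shows that uniqueness can be replaced by a convex tie-breaking rule, and that infeasible samples can be allowed.

### 2.1. Sampling based optimization

Let $\mathcal Q$ be the true distribution of $\delta$ and $\mathcal P$ the sampling distribution.

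**Definition 1.** The *probability of violation* of $x\in X$ is $V_{\mathcal Q}(x)=\mathbf P_{\mathcal Q}\{\delta:f(x,\delta)>0\}$, and $V_{\mathcal P}(x)$ is defined likewise. Given $\epsilon\in(0,1)$, we call $x$ *$\epsilon$-robust* if $V_{\mathcal Q}(x)\le\epsilon$, and *bad* otherwise.

**Definition 2.** The distribution $\mathcal Q$ is *bounded by $\mathcal P$ with factor $k$* if $\mathbf P_{\mathcal Q}(A)\le k\,\mathbf P_{\mathcal P}(A)$ for every event $A$.

Necessarily $k\ge1$. The following is Theorem 2 of Lobel and Perakis, where the condition $N\ge n_x$ is implicit.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal Q$ is bounded by $\mathcal P$ with factor $k$. Let $\epsilon\in(0,1)$, and draw $N\ge n_x$ scenarios independently from $\mathcal P$. Then*

$$\mathbf P\big(V_{\mathcal Q}(x^N)\le\epsilon\big)\ \ge\ 1-\beta(N,\epsilon),\qquad \beta(N,\epsilon)\doteq\binom{N}{n_x}(1-\epsilon/k)^{N-n_x}. \tag{2}$$

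The proof is in Appendix B. Writing $q_N$ for the probability that $x^N$ is bad, it shows that

$$(N-n_x)\,q_N\ \le\ N\,(1-\epsilon/k)\,q_{N-1}\qquad\text{for all }N>n_x. \tag{3}$$

The numbers $\beta(N,\epsilon)$ satisfy this recursion with equality, and $\beta(n_x,\epsilon)=1$, so the theorem follows. Starting the same recursion at a larger sample size gives a rule for choosing $N$.

**Corollary 1.** *Under the hypotheses of Theorem 1, $q_N\le\exp\big(n_x-\epsilon N/(2k)\big)$. In particular, for $\beta\in(0,1)$, the solution $x^N$ is $\epsilon$-robust with probability at least $1-\beta$ whenever*

$$N\ \ge\ \frac{2k}{\epsilon}\Big(n_x+\ln\frac1\beta\Big). \tag{4}$$

Appendix C proves the corollary and checks that (4) always asks for fewer scenarios than Corollary 1 of Lobel and Perakis. For instance, take $n_x=6$ as in their airline study, with $k=2$, $\epsilon=0.05$ and $\beta=0.01$. Their formula requires 2484 scenarios and (4) requires 849. For $k=1$, a rule of the form (4) was already available from the tight bound; see their Corollary F.1.

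## 3. Comparison with Earlier Proofs

Written out in full, the shortest earlier proof that we know has four steps.

1. Prove Helly's theorem, by Radon's sign splitting and an induction on the number of sets.
2. Apply it to the constraint sets and the set of points better than $x^N$, to obtain $n_x$ scenarios that determine $x^N$.
3. For each fixed set of $n_x$ indices, bound the probability that its solution is bad and satisfies all the other constraints.
4. Cover the bad samples by these $\binom N{n_x}$ events and add the bounds.

Our proof keeps the sign splitting from step 1 and the single-constraint case of step 3. One induction on $N$ replaces the induction in Helly's theorem, the extraction in step 2 and the covering in step 4.

A saving remains even if the bound on support constraints is taken as known. The earlier proof must still construct a determining subsample, because the support constraints need not form one. In the example of Section 2, if the lowest revenue occurs twice, there is no support constraint at all. Our argument uses only the number of support constraints, so this case needs no attention.

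Step 4 also loses a logarithmic factor in the sample size, which the recursion avoids. Iterating (3) from any $m$ with $n_x\le m\le N$ gives

$$q_N\le\frac{\binom N{n_x}}{\binom m{n_x}}\,(1-\epsilon/k)^{N-m}.$$

Theorem 1 is the case $m=n_x$. For $k=1$ this family of bounds is known; see Berger (2025) and equation (17) of Calafiore (2026).

We do not reprove the tight bound of Campi and Garatti (2008). It assumes that $X$ and the constraint sets are closed and convex, and that every sampled problem, of any size, has a unique solution and a feasible set with nonempty interior. It states that, for $\eta\in(0,1)$,

$$\mathbf P\big(V_{\mathcal P}(x^N)>\eta\big)\le\sum_{i=0}^{n_x-1}\binom Ni\eta^i(1-\eta)^{N-i}.$$

Lobel and Perakis leave its extension to $k>1$ open. Since $V_{\mathcal Q}\le kV_{\mathcal P}$, the same sum with $\eta=\epsilon/k$ bounds $q_N$ under those hypotheses. Our proofs do not use this observation.

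## 4. Conclusions

The sampling bound for convex pricing models follows from comparing a sample with the samples obtained by deleting one scenario. Convexity limits how many deletions can move the solution, and independence limits how often a bad solution can satisfy the deleted constraint.

Convexity enters only through the first of these facts. The proof therefore applies to any pricing rule that satisfies its sampled constraints and is changed by at most a fixed number of single deletions, with that number in place of $n_x$.

## References

Berger, G. O. 2025. Improved compression bounds for scenario decision making. arXiv:2501.08884.

Calafiore, G. C. 2026. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Calafiore, G. C., M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming* **102** 25–46.

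Calafiore, G. C., M. C. Campi. 2006. The scenario approach to robust control design. *IEEE Transactions on Automatic Control* **51**(5) 742–753.

Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization* **19**(3) 1211–1230.

Campi, M. C., S. Garatti. 2023. Compression, generalization and learning. *Journal of Machine Learning Research* **24**. arXiv:2301.12767.

De Loera, J. A., X. Goaoc, F. Meunier, N. Mustafa. 2019. The discrete yet ubiquitous theorems of Carathéodory, Helly, Sperner, Tucker, and Tverberg. *Bulletin of the American Mathematical Society* **56**(3) 415–511.

Floyd, S., M. Warmuth. 1995. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning* **21**(3) 269–304.

Gärtner, B., E. Welzl. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* **25**(4) 569–590.

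Lobel, R., G. Perakis. Dynamic pricing through sampling based optimization. Working paper, MIT.

Madhusudanarao, A. Ch., R. Singh. 2024. On learning for ambiguous chance constrained problems. arXiv:2401.00547.

Radon, J. 1921. Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen* **83** 113–115.

Zhang, X., S. Grammatico, G. Schildbach, P. Goulart, J. Lygeros. 2015. On the sample size of random convex programs with structured dependence on the uncertainty. Extended version, arXiv:1502.00803.

## Appendix A: Notation.

- $x^N$: solution of (1) with all $N$ scenarios.
- $x^{-i}$: solution of (1) after scenario $i$ is deleted, for $N>n_x$.
- $q_N$: probability that $x^N$ is bad, that is, that $V_{\mathcal Q}(x^N)>\epsilon$.
- $\eta$: the ratio $\epsilon/k$, which lies in $(0,1)$.

## Appendix B: Proof of Theorem 1.

**Lemma B.1** *If $N>n_x$, then $x^{-i}=x^N$ for at least $N-n_x$ indices $i$.*

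*Proof.* Let $y_i=x^{-i}-x^N$. The point $x^N$ stays feasible when scenario $i$ is deleted, so uniqueness gives $c'y_i>0$ whenever $y_i\ne0$.

If $y_i\neq0$ for more than $n_x$ indices, these vectors are linearly dependent. Separating the coefficients by sign and rescaling, we obtain

$$w\doteq\sum_{i\in A}\lambda_iy_i=\sum_{i\in B}\lambda_iy_i,$$

where $A$ and $B$ are disjoint sets of such indices, $A\ne\emptyset$, and the $\lambda_i$ are positive with total sum $1$.

The point $x^N+w$ is a convex combination of $x^N$ and the $x^{-i}$ with $i\in A$. It therefore lies in $X$ and satisfies every constraint whose index is outside $A$. Likewise, it satisfies every constraint whose index is outside $B$. Since $A$ and $B$ are disjoint, it is feasible for (1). But $c'w>0$, which contradicts the optimality of $x^N$. $\square$

*Proof of Theorem 1.* Let $N>n_x$, and let $E_i$ be the event that $x^{-i}$ is bad and satisfies constraint $i$.

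A bad point $x$ has $V_{\mathcal P}(x)\ge V_{\mathcal Q}(x)/k>\eta$. Since $x^{-i}$ is distributed as $x^{N-1}$ and is independent of $\delta^{(i)}$, we have $\mathbf P(E_i)\le(1-\eta)q_{N-1}$.

If $x^N$ is bad, then at least $N-n_x$ of the events $E_i$ occur, by Lemma B.1. Taking the expected number of events that occur,

$$(N-n_x)\,q_N\ \le\ \sum_{i=1}^N\mathbf P(E_i)\ \le\ N(1-\eta)\,q_{N-1}.$$

This is (3). Starting from $q_{n_x}\le1$, we conclude that

$$q_N\le\prod_{m=n_x+1}^{N}\frac{m(1-\eta)}{m-n_x}=\binom N{n_x}(1-\eta)^{N-n_x}.\qquad\square$$

For $N>n_x$ the inequality in (2) is in fact strict. If $q_{N-1}>0$, the bound on $\mathbf P(E_i)$ is strict because $V_{\mathcal P}>\eta$ at bad points. If $q_{N-1}=0$, then $q_N=0$.

## Appendix C: Proof of Corollary 1.

Let $a=2n_x/\eta$. If $N<a$, the claimed bound on $q_N$ exceeds $1$ and there is nothing to prove. Otherwise, every integer $m$ in $[a,N]$ satisfies $m>n_x$ and $n_x/m\le\eta/2$. By (3) and the inequality $1-\eta\le(1-\eta/2)^2$,

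$$q_m\le\frac{1-\eta}{1-\eta/2}\,q_{m-1}\le(1-\eta/2)\,q_{m-1}\le e^{-\eta/2}q_{m-1}.$$

There are more than $N-a$ such integers, so $q_N\le e^{-\eta(N-a)/2}=e^{\,n_x-\eta N/2}$. Under (4) this is at most $\beta$. $\square$

The sample size in Corollary 1 of Lobel and Perakis is $(2/\eta)\ln(1/\beta)+2n_x+(2n_x/\eta)\ln(2/\eta)$. It exceeds the right side of (4) by $(2n_x/\eta)\big(\eta-1+\ln(2/\eta)\big)$, which is positive because $\ln(1/\eta)\ge1-\eta$.

## Appendix D: Ties and infeasible samples.

Fix real-valued convex functions $t_1,\dots,t_r$ on $X$, and let $\phi(x)=(-c'x,t_1(x),\dots,t_r(x))$. Call $x$ *better* than $\tilde x$ if $\phi(x)-\phi(\tilde x)$ is lexicographically negative, meaning that it is nonzero and its first nonzero entry is negative.

**Proposition D.1** *Replace Assumption 2 by the following condition: whenever (1) is feasible and $N\ge n_x$, some feasible point $x^N$ is better than all other feasible points. Let $q_N$ be the probability that (1) is feasible and $x^N$ is bad, these events being measurable. Under the remaining hypotheses of Theorem 1, we have $q_N\le\beta(N,\epsilon)$ and $q_N\le\exp(n_x-\epsilon N/(2k))$.*

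*Proof.* Suppose that (1) is feasible and $N>n_x$. Then every $x^{-i}$ exists, and is either equal to $x^N$ or better than it. Construct the feasible point $x^N+w$ as in Lemma B.1. By convexity, entry by entry,

$$\phi(x^N+w)-\phi(x^N)\le\sum_{i\in A}\lambda_i\big(\phi(x^{-i})-\phi(x^N)\big).$$

The right side is a positive combination of lexicographically negative vectors. It is therefore lexicographically negative, and so is the left side. Thus $x^N+w$ is better than $x^N$, a contradiction, and Lemma B.1 still holds.

Now include in $E_i$ the requirement that the problem without scenario $i$ be feasible. The proofs of Theorem 1 and Corollary 1 then apply unchanged. $\square$

In the convex pricing model, suppose that $S$ is compact and that $h$ and the prices are continuous in $s$. Every feasible sampled problem with $N\ge1$ then has a nonempty, compact and convex optimal set. The single tie-breaking function $t_1(x)=\|x\|^2$ selects exactly one of its points, so the condition of Proposition D.1 is met.
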